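# The limit of predictability of unseen species under regular variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regular variation of the species proportions is a standard assumption for extrapolating from a sample of size $n$ to an additional sample of size $\lambda n$. We determine how far it allows one to go. We work in the Poisson abundance model, with $\lambda\geq1$, a frequency $r=o(\log n)$, and estimators based on the frequency counts. The targets are the number of unseen species that will appear $r$ times and the corresponding discovery probability. We prove that they can be estimated with vanishing relative error, for every regularly varying population with index in $(0,1)$, if and only if $\lambda r=O(\log n)$. One explicit estimator, which continues Euler's series instead of truncating it, covers the whole range. We also find the exact range under neighbouring assumptions. It is $\lambda r=o(\log n)$ if the tail is only comparable to a power. It is $\lambda/r=O(\log n)$ if regular variation also holds on short intervals, so that the effect of the frequency is reversed. If, in addition, the slowly varying function has a positive finite limit, the range is $\log\lambda=O(\log n)$.

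**Keywords:** discovery probability; Euler's transformation; jackknife; limit of predictability; rare species; regular variation; relative error.

## 1 Introduction

Forecasting what a longer survey would find is a statistical problem that goes back to Fisher et al. (1943). Let $p=(p_i)_{i\geq1}$ be the unknown species proportions of a population. In the Poisson abundance model, the numbers $N_i(t)$ of individuals of each species collected by time $t$ are independent Poisson processes with rates $p_i$. At time $n$ one knows the numbers $M_{n,j}$ of species observed exactly $j\geq1$ times, and hence the number $K_n=\sum_jM_{n,j}$ of observed species. The quantities to be predicted are

$$
U_{\lambda n,r}:=\sum_{i\geq1}\mathbb 1_{\{N_i(n)=0,\ N_i(n+\lambda n)=r\}},\qquad
V_{\lambda n,r}:=\sum_{i\geq1}p_i\mathbb 1_{\{N_i(n+\lambda n)=r\}},\tag{1}
$$

and the total number $U_{\lambda n}:=\sum_{r\geq1}U_{\lambda n,r}$ of new species.

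Good and Toulmin (1956) found an unbiased estimator of $U_{\lambda n}$, and Efron and Thisted (1976) stabilized it by truncating its Euler transform. Orlitsky et al. (2016) proved that the worst-case error, divided by $\lambda n$, can be made small up to $\lambda$ of order $\log n$ and no further. Sharper rates are due to Polyanskiy and Wu (2019) and Eriksson (2026). Camerlenghi et al. (2017) extended Euler's smoothing to the quantities (1), with a guarantee up to $\lambda$ of order $\log n/(r\log\log n)$. Hao and Li (2020) obtained a limit of order $(\log n)/r$ for the new species that appear at least $r$ times. All these results concern a normalized worst-case error. They say little about a population for which $U_{\lambda n}$ is much smaller than $\lambda n$.

Regularly varying populations are of this kind. Let $\overline\nu(x):=\#\{i:p_i\geq x\}$. Following Karlin (1967), $p$ is regularly varying with index $\alpha\in(0,1)$ if

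$$
\overline\nu(x)\sim x^{-\alpha}\ell(1/x)\qquad\text{as }x\downarrow0,\tag{2}
$$

with $\ell$ slowly varying. Under (2) one may ask for a vanishing *relative* error, which without assumptions is impossible even for the missing mass (Mossel and Ohannessian (2019)). For fixed $\lambda$ and $r$, estimators based on (2) were developed by Ohannessian and Dahleh (2012), Ben-Hamou et al. (2017) and Camerlenghi et al. (2017). Favaro and Naulet (2023) reached very large values of $\lambda$; see also Eriksson (2026). Their guarantees need much more than (2), namely a quantitative bound on the distance between $\overline\nu$ and an exact power.

Camerlenghi et al. (2017) first derive a limit of predictability that depends on $r$, and then propose (2) as a remedy for the bias of Euler's smoothing. This suggests a question that, to our knowledge, has not been considered: *what is the limit of predictability when (2) is all that is assumed?*

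We answer it for $\lambda\geq1$ and $r=o(\log n)$. A vanishing relative error can be guaranteed for all populations satisfying (2) exactly when $\lambda r=O(\log n)$. Knowledge of $\alpha$ does not enlarge this range, and when $r\to\infty$ neither does the knowledge that $\ell\equiv1$. For bounded $r$, the regularly varying estimators of Camerlenghi et al. (2017) have such a guarantee only when $\lambda$ is bounded. We also show that higher frequencies are not intrinsically harder to predict. Under a local form of (2), satisfied by Zipf and Poisson-Dirichlet proportions, the largest admissible $\lambda$ has order $r\log n$ rather than $(\log n)/r$.

Our estimator combines the transformation of Efron and Thisted (1976) with a power-law continuation, in the spirit of the extreme quantile estimator of Weissman (1978). The impossibility proofs use moment matching, as in Valiant and Valiant (2011) and Wu and Yang (2019). They randomize over infinitely many scales to obtain a single bad population, as in Mossel and Ohannessian (2019). The new requirement is that moments must be matched by a perturbation that is small relative to a power law, since otherwise (2) would be lost.

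Section 2 presents the estimator and the limit of predictability under (2). Section 3 treats weaker and stronger tail assumptions, and Section 4 collects the results. All proofs are in the Appendix.

## 2 Good-Toulmin type estimators with a regularly varying remainder

Throughout the paper $\lambda=\lambda_n$ and $r=r_n$ are deterministic sequences such that

$$
\lambda\geq1,\qquad r\in\{1,2,\ldots\},\qquad r=o(\log n),\tag{3}
$$

and we put $z:=1+\lambda$. We write $W_n$ for any one of $U_{\lambda n,r}$, $V_{\lambda n,r-1}$ and $U_{\lambda n}$, with the convention that $r=1$ in the last case.

An estimator $\hat W_n$ is a function of $(M_{n,j})_{j\geq1}$, which may depend on $n$, $\lambda$ and $r$. It is *consistent* on a class of populations if $\hat W_n/W_n\to1$ in probability for each fixed population in the class. If such an estimator exists, we say that $W_n$ is *predictable* on the class. No uniformity over the class is required. We denote by $\mathcal R_\alpha$ the class defined by (2), and by $\mathcal R$ its union over $\alpha\in(0,1)$.

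Let $\pi_j(y):=e^{-y}y^j/j!$, and set $\Phi(t):=\sum_i(1-e^{-tp_i})$ and $\Phi_j(t):=\sum_i\pi_j(tp_i)$. Then

$$
\mathbb E[U_{\lambda n}]=\Phi(zn)-\Phi(n),\qquad
\mathbb E[U_{\lambda n,r}]=\Big(\frac\lambda z\Big)^r\Phi_r(zn),\qquad
\mathbb E[V_{\lambda n,r-1}]=\frac r{zn}\Phi_r(zn).\tag{4}
$$

We build on the statistics

$$
S_m:=K_n+\sum_{j=1}^m(-1)^{j+1}\binom mjM_{n,j},\qquad \mu_m:=\mathbb E[S_m],\qquad m\geq0,
$$

which are the large-sample forms of the jackknife estimators of Burnham and Overton (1979). In these terms Euler's transformation reads

$$
\Phi(zn)=\sum_{m\geq0}w_m(z)\mu_m,\qquad \Phi_r(zn)=\sum_{m\geq0}w_{m,r}(z)\mu_m,\tag{5}
$$

where

$$
w_m(z):=\frac1z\Big(1-\frac1z\Big)^m,\qquad w_{m,r}(z):=-\frac{(-z)^r}{r!}\,\frac{\mathrm d^r}{\mathrm dz^r}w_m(z).
$$

See A.1 for the derivation. The coefficients of $S_m$ grow exponentially in $m$, so we use $S_m$ only up to a level $k$. Beyond that level we continue the sequence with an exponent $\beta\in[0,1]$:

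$$
\tilde S_m:=S_m\quad(m\leq k),\qquad \tilde S_m:=S_k\prod_{l=k+1}^m\Big(1+\frac\beta l\Big)\quad(m>k).
$$

The resulting estimators are

$$
\hat\Phi(zn):=\sum_{m\geq0}w_m(z)\tilde S_m,\qquad \hat\Phi_r(zn):=\sum_{m\geq0}w_{m,r}(z)\tilde S_m.\tag{6}
$$

Two known estimators are special cases. For $\beta=0$, $\hat\Phi(zn)-K_n$ is the Efron-Thisted estimator with truncation level $k$. For $k=0$ it equals $K_n(z^\beta-1)$. This is the large-sample form of the regularly varying estimator of Camerlenghi et al. (2017) and of the Poisson-Dirichlet estimator of Favaro et al. (2009). We take

$$
k:=\Big\lfloor\frac12\log K_n\Big\rfloor,\qquad \beta:=\hat\alpha:=\frac{M_{n,1}}{K_n},\tag{7}
$$

and define $\hat W_n$ by substituting (6) into (4), with $K_n$ in place of $\Phi(n)$. Here and below, an estimator is set to zero when its formula is undefined.

**Theorem 1** *Assume (3). If $\lambda r=O(\log n)$, then the estimator defined by (6) and (7) is consistent on $\mathcal R$.*

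See A.3 for the proof. The estimator uses neither $\alpha$, nor $\ell$, nor the constant implicit in $\lambda r=O(\log n)$. The next theorem shows that its range cannot be enlarged.

**Theorem 2** *Assume (3), let $\alpha\in(0,1)$, and suppose that $\lambda r/\log n$ is unbounded. Then*

*i) $W_n$ is not predictable on $\mathcal R_\alpha$;*

*ii) if moreover $r\to\infty$, then $W_n$ is not predictable even on the class of populations with $\overline\nu(x)\sim x^{-\alpha}$.*

See A.7 for the proof, whose idea is as follows. The species that will have frequency $r$ are mostly those with $np_i$ close to $r/z$. Regular variation tolerates a narrow gap in the proportions at that location, and such a gap reduces $W_n$ by a factor $e^{-cr}$. Refilling the gap at relative level $e^{-cr}$ therefore changes $W_n$ by a constant factor. The refill can be concealed from the sample by a perturbation that is $\exp(C\sqrt{r\log n/z})$ times larger. This perturbation is negligible when $zr/\log n\to\infty$.

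Neither of the two special cases of (6) covers the range of Theorem 1.

**Proposition 3** *Assume (3).*

*i) Let $r$ be bounded and fix $j_0\geq1$. There is an estimator depending only on $(K_n,M_{n,1},\ldots,M_{n,j_0})$ that is consistent on $\mathcal R$ if and only if $\lambda=O(1)$. The condition is also necessary on each $\mathcal R_\alpha$.*

*ii) Let $p\in\mathcal R_\alpha$ and $\lambda\sim c\log n$ with $c>0$. Let $\hat U^{\rm ET}_{\lambda n}$ be the Efron-Thisted estimator with the truncation level $k$ in (7). Then, in probability,*

$$
\frac{\hat U^{\rm ET}_{\lambda n}}{U_{\lambda n}}\longrightarrow\frac1{\Gamma(\alpha)}\int_0^{\alpha/(2c)}v^{\alpha-1}e^{-v}\,\mathrm dv<1.
$$

See A.4 and A.7 for the proof. Part i) applies to all the estimators in Section 3 of Camerlenghi et al. (2017), whether they use the true $\alpha$ or $\hat\alpha$.

## 3 Weaker and stronger tail assumptions

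To isolate what regular variation contributes, consider first the class $\mathcal B$ of populations for which, for some $\alpha\in(0,1)$,

$$
0<\liminf_{x\downarrow0}x^\alpha\overline\nu(x)\leq\limsup_{x\downarrow0}x^\alpha\overline\nu(x)<\infty.
$$

These tails have the size of a power, but they may oscillate.

**Theorem 4** *Assume (3), and let $W_n$ be $U_{\lambda n,r}$ or $V_{\lambda n,r-1}$. Then $W_n$ is predictable on $\mathcal B$ if and only if $\lambda r=o(\log n)$. In that case the estimator of Theorem 1 is consistent on $\mathcal B$.*

Relative to $\mathcal B$, the gain from regular variation is thus exactly the passage from $o(\log n)$ to $O(\log n)$.

Larger gains require stronger assumptions. The first one excludes narrow gaps. Let $h(x):=1/\log(1/x)$, and let $\mathcal L_\alpha$ be the class of $p\in\mathcal R_\alpha$ such that

$$
\overline\nu(x)-\overline\nu(xe^{h(x)})\sim\alpha h(x)\overline\nu(x)\qquad\text{as }x\downarrow0.\tag{8}
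$$

Let $\mathcal L$ be the union of these classes. For $0<v<2$ we complete the definition (6) by the unbiased estimator $\hat\Phi(vn):=\sum_j\{1-(1-v)^j\}M_{n,j}$. We also put

$$
\gamma_r(\beta):=\frac{\beta\,\Gamma(r-\beta)\,r^\beta}{r!\,\Gamma(1-\beta)}.
$$

**Theorem 5** *Assume (3). Then $W_n$ is predictable on $\mathcal L$ if and only if $\lambda/r=O(\log n)$. In that case a consistent estimator is obtained by using $\gamma_r(\hat\alpha)\hat\Phi(zn/r)$ in place of $\hat\Phi_r(zn)$. The condition is also necessary on each $\mathcal L_\alpha$.*

The second assumption excludes slow drift. Let $\mathcal Z$ be the class of populations with $\overline\nu(x)\sim cx^{-\alpha}$ for some unknown $c>0$ and $\alpha\in(0,1)$.

**Theorem 6** *Assume (3).*

*i) $W_n$ is predictable on $\mathcal Z\cap\mathcal L$ if and only if $\log\lambda=O(\log n)$.*

*ii) If $r$ is bounded, $W_n$ is predictable on $\mathcal Z$ if and only if $\log\lambda=O(\log n)$.*

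*iii) If $r\to\infty$, $W_n$ is predictable on $\mathcal Z$ if and only if $\lambda r=O(\log n)$.*

See A.4 for sufficiency in Theorems 4 to 6, and A.7 and A.8 for necessity.

Any population with $\overline\nu(x)=cx^{-\alpha}+O(x^{-2\alpha/3})$ belongs to $\mathcal Z\cap\mathcal L$. This includes the Zipf proportions $p_i\propto i^{-1/\alpha}$. It also includes almost every realization of the two parameter Poisson-Dirichlet law with $\alpha\in(0,1)$. Indeed, that law is absolutely continuous with respect to the law of the normalized jumps of a stable subordinator (Pitman and Yor (1997)).

## 4 Summary and concluding remarks

Under (3), the following conditions are necessary and sufficient for $U_{\lambda n,r}$ and $V_{\lambda n,r-1}$ to be predictable.

| Assumption on the tail | $r$ bounded | $r\to\infty$ |
|---|---|---|
| comparable to a power ($\mathcal B$) | $\lambda=o(\log n)$ | $\lambda=o((\log n)/r)$ |
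| regularly varying ($\mathcal R$) | $\lambda=O(\log n)$ | $\lambda=O((\log n)/r)$ |
| locally regularly varying ($\mathcal L$) | $\lambda=O(\log n)$ | $\lambda=O(r\log n)$ |
| asymptotic to a power ($\mathcal Z$) | $\lambda=n^{O(1)}$ | $\lambda=O((\log n)/r)$ |
| the last two together ($\mathcal Z\cap\mathcal L$) | $\lambda=n^{O(1)}$ | $\lambda=n^{O(1)}$ |

There are two separate obstacles to extrapolation. Slow drift of $\ell$ limits prediction at bounded frequencies, while narrow gaps limit it at growing frequencies. Removing one obstacle leaves the other in place.

The results are asymptotic, and we make no claim about finite-sample performance. Frequencies of order $\log n$ or larger are not treated. They require a different formulation, because for $\lambda=1$, $r\sim c\log n$ and $\alpha<c\log2$, formula (4) shows that $U_{\lambda n,r}=0$ with probability tending to one. The indices $\alpha=0$ and $\alpha=1$ also remain open.

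## A Appendix

Constants $c,C>0$ may change from line to line and may depend on the population. We use Karamata's theorem and the uniform convergence theorem (Bingham et al. (1987)) in the following form. Under (2), as $x\downarrow0$, one has $\int_0^x\overline\nu\sim x\overline\nu(x)/(1-\alpha)$, and $\overline\nu(vx)/\overline\nu(x)\to v^{-\alpha}$ locally uniformly in $v>0$.

The function $\Phi$ is increasing and concave, so $\Phi(vt)\leq\max(1,v)\Phi(t)$. Moreover

$$
\Phi(t)\leq\sum_i\min(1,tp_i)=t\int_0^{1/t}\overline\nu(x)\,\mathrm dx\leq2\Phi(t).\tag{9}
$$

In particular $\Phi(t)\asymp\overline\nu(1/t)=t^{\alpha+o(1)}$ for every population in $\mathcal R\cup\mathcal B$.

### A.1 Details for the determination of (5)

The Laguerre polynomials $L_m(y)=\sum_j\binom mj(-y)^j/j!$ satisfy

$$
(1-u)\sum_{m\geq0}u^mL_m(y)=e^{-yu/(1-u)},\qquad |L_m(y)|\leq e^{y/2},\qquad L_m'=-\sum_{j<m}L_j
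$$

for $|u|<1$ and $y\geq0$ (Olver et al. (2010), Chapter 18). Put $\chi_m(y):=1-e^{-y}L_m(y)$. Then $\mu_m=\sum_i\chi_m(np_i)$ and $|\chi_m(y)|\leq\min\{2,(m+1)y\}$. By (9),

$$
|\mu_m|\leq4\Phi(mn),\qquad m\geq1.\tag{10}
$$

Taking $u=1-1/\zeta$ and summing over the species gives $\Phi(\zeta n)=\sum_mw_m(\zeta)\mu_m$. The convergence is absolute and locally uniform on $\operatorname{Re}\zeta>1/2$. Comparing the coefficients of $s^r$ at $\zeta=z(1-s)$ yields the second formula in (5).

We also need a bound on the weights. Let $1/z\leq\delta\leq1/2$, $|s|=1-\delta$ and $\zeta=z(1-s)$. Then $\operatorname{Re}\zeta\geq\delta z\geq1$ and $\operatorname{Re}(1/\zeta)\geq1/(2z)$. Since $|\zeta|^{-2}=\operatorname{Re}(1/\zeta)/\operatorname{Re}\zeta$, we obtain

$$
|1-1/\zeta|^2\leq1-\operatorname{Re}(1/\zeta)\leq e^{-1/(2z)}.
$$

Cauchy's estimate now gives

$$
|w_{m,r}(z)|\leq\frac{e^{2\delta r}}{\delta z}\,e^{-m/(4z)}.\tag{11}
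$$

The weights $w_m(z)$ clearly satisfy the same bound.

The special case $k=0$ of (6) follows from the binomial series. The case $\beta=0$ follows from summation by parts and the identity $\sum_{m=j}^k\binom{m-1}{j-1}(\lambda/z)^m=\lambda^j\,\mathbb P[\mathrm{Binom}(k,1/z)\geq j]$.

### A.2 An auxiliary result on expected frequency counts

**Lemma 7** *Assume (3), and let $t=t_n\geq n$.*

*i) Let $p\in\mathcal R_\alpha$. Suppose that the continuous functions $\phi_n$ converge to $\phi$ locally uniformly on $(0,\infty)$ and that $|\phi_n(y)|\leq C\min(1,y)$. Then*

$$
\frac{1}{\overline\nu(1/t)}\sum_i\phi_n(tp_i)\to\int_0^\infty\phi(y)\,\alpha y^{-1-\alpha}\,\mathrm dy.
$$

*ii) One has $\Phi_r(t)\geq c_\eta e^{-\eta r}\Phi(t)$ for large $n$. This holds for every $\eta>0$ if $p\in\mathcal R$, and for some $\eta>0$ if $p\in\mathcal B$.*

*iii) If $p\in\mathcal L_\alpha$, or if $p\in\mathcal R_\alpha$ and $r$ is bounded, then $\Phi_r(t)\sim\gamma_r(\alpha)\Phi(t/r)$.*

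*iv) If $p\in\mathcal R\cup\mathcal B$, then $\mathbb E[U_{\lambda n}]\geq c\,\Phi(zn)$, and $W_n/\mathbb E[W_n]\to1$ in probability.*

*Proof.* i) The measures $\min(1,y)\sum_i\delta_{tp_i}(\mathrm dy)/\overline\nu(1/t)$ converge vaguely on $(0,\infty)$ to $\min(1,y)\alpha y^{-1-\alpha}\mathrm dy$. By (9) and Karamata's theorem, their masses tend to $1/(1-\alpha)$, which is the mass of the limit. The convergence is therefore weak, and the claim follows. In particular we recover Karlin's relations, for fixed $j$,

$$
\Phi(t)\sim\Gamma(1-\alpha)\overline\nu(1/t),\qquad \Phi_j(t)\sim\frac{\alpha\Gamma(j-\alpha)}{j!}\overline\nu(1/t).\tag{12}
$$

ii) Choose $D>1$ such that $\overline\nu(x)-\overline\nu(Dx)\geq c\,\overline\nu(x)$ for small $x$. Any $D>1$ will do if $p\in\mathcal R$, and a large $D$ will do if $p\in\mathcal B$. At least $c\,\Phi(t/r)\geq c\,\Phi(t)/r$ species have $tp_i\in[r,Dr)$. Each contributes at least $e^{-(D-1)r}\pi_r(r)\geq cr^{-1/2}e^{-(D-1)r}$ to $\Phi_r(t)$.

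iii) By (12) and a subsequence argument, it suffices to treat $p\in\mathcal L_\alpha$ and $r\to\infty$. Let $x_0=r/t$, and cover $[x_0/e,ex_0]$ by consecutive intervals $[x,xe^{h(x)})$. On each of them $\log\pi_r(tx)$ varies by $O(r/\log n)=o(1)$. By (8), uniformly over these intervals, the number of species in an interval $I$ is

$$
(1+o(1))\,\overline\nu(x_0)\int_{I/x_0}\alpha v^{-1-\alpha}\,\mathrm dv.
$$

For the other species we use

$$
\pi_r(rv)\leq(ve^{1-v})^r,\tag{13}
$$

which is at most $C_\epsilon e^{-c_\epsilon r}\min(1,v)$ when $|\log v|\geq\epsilon$. Together with (9), this gives

$$
\frac{\Phi_r(t)}{\overline\nu(x_0)}=(1+o(1))\int_0^\infty\pi_r(rv)\,\alpha v^{-1-\alpha}\,\mathrm dv+O(e^{-cr}).
$$

The integral equals $\Gamma(1-\alpha)\gamma_r(\alpha)\asymp1/r$, and (12) completes the argument.

iv) By concavity and ii), $\Phi(zn)-\Phi(n)\geq\Phi_1(zn)/2\geq c\,\Phi(zn)$. The variances of $U_{\lambda n}$ and $U_{\lambda n,r}$ do not exceed their means. By ii) these means are at least $e^{-Cr}n^{\alpha+o(1)}$, which diverges. Finally, $\mathrm{Var}[V_{\lambda n,r-1}]\leq r(r+1)\Phi_{r+1}(zn)/(zn)^2$. Dividing by the squared mean gives at most $2\Phi(zn)/\Phi_r(zn)^2$, which tends to zero by ii). □

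### A.3 Proof of Theorem 1

The variances of $K_n$ and $M_{n,1}$ do not exceed their means. Hence $K_n/\Phi(n)\to1$ and, by (12), $\hat\alpha\to\alpha$ in probability.

Let $\kappa:=\frac12\log\Phi(n)\sim\frac\alpha2\log n$. Independence across species gives $\mathrm{Var}[S_m]\leq(1+2^m)^2\Phi(n)$. Since $2^\kappa\leq\Phi(n)^{0.35}$, we have $\sum_{m\leq\kappa+2}\mathbb E|S_m-\mu_m|\leq C\Phi(n)^{0.85}$. Thus, with probability tending to one,

$$
|k-\kappa|\leq2,\qquad \max_{m\leq k}|S_m-\mu_m|\leq\Phi(n)^{0.9}.\tag{14}
$$

We work on this event. There is then a constant $B\geq1$ such that $zr\leq Bk$ for large $n$.

*The terms $m\leq k$.* Taking $\delta=1/2$ in (11) gives $\sum_m|w_{m,r}(z)|\leq Ce^r$. So these terms contribute at most $Ce^r\Phi(n)^{0.9}$ to $|\hat\Phi_r(zn)-\Phi_r(zn)|$. By (3) and Lemma 7 ii), this is $o(\Phi_r(zn))$.

*The accuracy of the continuation.* We claim that

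$$
\varepsilon_n:=\sup_{m>k}\frac{|\tilde S_m-\mu_m|}{(m/k)\,\Phi(kn)}\to0\qquad\text{in probability.}\tag{15}
$$

The series defining $L_m$ shows that $\chi_m(y/m)\to1-J_0(2\sqrt y)\geq0$ locally uniformly as $m\to\infty$, where $J_0$ is the Bessel function. Also $|\chi_m(y/m)|\leq2\min(1,y)$. By Lemma 7 i), there is $c_\alpha>0$ such that

$$
\mu_m\sim c_\alpha\Phi(mn)\qquad\text{along every sequence }m=m_n\to\infty.\tag{16}
$$

Fix $A>1$. Note that $\prod_{l=k+1}^m(1+\hat\alpha/l)=(m/k)^{\hat\alpha}(1+O(1/k))$. Hence, uniformly for $k\leq m\leq Ak$, both $\mu_m$ and $\tilde S_m$ equal $\{c_\alpha(m/k)^\alpha+o_P(1)\}\Phi(kn)$. For $m>Ak$, (10), (14) and concavity give

$$
|\mu_m|\leq\frac{4m}{Ak}\Phi(Akn)\leq5A^{\alpha-1}\frac mk\Phi(kn),\qquad
|\tilde S_m|\leq|S_k|\Big(\frac mk\Big)^{\hat\alpha}\leq5A^{\hat\alpha-1}\frac mk\Phi(kn)
$$

for large $n$. Letting $n\to\infty$ and then $A\to\infty$ proves (15).

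*The terms $m>k$.* Apply (11) with $\delta=\max\{1/z,1/(32B)\}$. Since $r=o(k)$ and $zr\leq Bk$, both possible values of $\delta$ satisfy $2\delta r\leq k/(16z)$ for large $n$. Moreover $\Phi(kn)\leq B(k/z)\Phi(zn)$. The contribution of these terms is therefore at most

$$
\varepsilon_nB\,\Phi(zn)\,\frac{e^{2\delta r}}{\delta}\sum_{m>k}\frac m{z^2}e^{-m/(4z)}
\leq C_B\,\varepsilon_n\,e^{2\delta r-k/(8z)}\Phi(zn)
\leq C_B\,\varepsilon_n\,e^{-k/(16z)}\Phi(zn).\tag{17}
$$

Now $k/z\geq r/B$. By Lemma 7 ii) with $\eta=1/(16B)$, the bound (17) is $O(\varepsilon_n\Phi_r(zn))$.

We have shown that $\hat\Phi_r(zn)/\Phi_r(zn)\to1$ in probability. The same argument, with $r=1$ and the weights $w_m(z)$, gives $\hat\Phi(zn)/\Phi(zn)\to1$. Formula (4) and Lemma 7 iv) complete the proof. □

### A.4 Proof of the sufficient conditions and of Proposition 3 ii)

*Theorem 4.* For $p\in\mathcal B$, the only step of A.3 that is unavailable is (15). However, (10), (14) and $\hat\alpha\leq1$ give $\varepsilon_n\leq9$. Since now $k/(zr)\to\infty$, Lemma 7 ii) shows that (17) is still $o(\Phi_r(zn))$.

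*Theorem 5.* For $p\in\mathcal R$ we have

$$
\hat\Phi(t_n)/\Phi(t_n)\to1\ \text{ in probability, whenever } t_n\to\infty\text{ and }t_n=O(n\log n).\tag{18}
$$

For $t_n\geq2n$ this was proved in A.3. For $t_n<2n$ the estimator is unbiased. Its variance is at most $\Phi(t_n)$ if $t_n\leq n$, and at most $4\Phi(n)$ otherwise.

The derivative of $\log\gamma_r(\beta)$ in $\beta$ is bounded near $\alpha$, uniformly in $r$. Hence $\gamma_r(\hat\alpha)/\gamma_r(\alpha)\to1$ in probability. It remains to apply (18) with $t_n=zn/r$, and Lemma 7 iii) and iv).

*Theorem 6.* For $p\in\mathcal Z$, (12) and (18) give

$$
\check\alpha:=\frac{2}{\log n}\log\frac{K_n}{\hat\Phi(\sqrt n)}=\alpha+o_P\Big(\frac1{\log n}\Big).
$$

If $\log\lambda=O(\log n)$, it follows that $K_n(z/r)^{\check\alpha}/\Phi(zn/r)\to1$ in probability. Lemma 7 iii) and iv) then give sufficiency in i) and ii). Sufficiency in iii) is contained in Theorem 1.

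*Proposition 3.* If $\lambda$ and $r$ are bounded, the preceding argument works on $\mathcal R$ with $\hat\alpha$ in place of $\check\alpha$. This proves sufficiency in i).

For ii), put $\tau:=\alpha/(2c)$, so that $k/z\to\tau$ in probability. By (16), $\mu_m/\Phi(zn)\to c_\alpha v^\alpha$ when $m/z\to v>0$. By (10), this ratio is at most $4\max(1,m/z)$ in absolute value. Dominated convergence and (14) yield

$$
\frac1{\Phi(zn)}\sum_mw_m(z)S_{\min(m,k)}\to c_\alpha\int_0^\infty\min(v,\tau)^\alpha e^{-v}\,\mathrm dv=\alpha c_\alpha\int_0^\tau v^{\alpha-1}e^{-v}\,\mathrm dv.
$$

The same computation applied to (5) gives $c_\alpha\Gamma(1+\alpha)=1$. Since $\Phi(n)=o(\Phi(zn))$, the claim follows. □

### A.5 Two lemmas for the necessary conditions

The first lemma reduces the problem to guessing a fair bit.

**Lemma 8** *Let $\theta_1,\theta_2,\ldots$ be independent fair bits, write $\theta_{-m}:=(\theta_l)_{l\neq m}$, and let $n_m\uparrow\infty$. Suppose that, on an event $\Omega$ with $\mathbb P[\Omega]>1/2$, a random population is defined which belongs almost surely to a class $\mathcal C$. Assume that:*

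*i) there are positive functions $A_m(0),A_m(1)$ of $\theta_{-m}$, one at least twice the other for large $m$, such that $W_{n_m}/A_m(\theta_m)\to1$ in probability on $\Omega$;*

*ii) on $\Omega$, outside an event of probability $o(1)$, the data at time $n_m$ coincide with a variable $X_m$ such that $(X_m,\theta_{-m})$ is independent of $\theta_m$.*

*Then no estimator based on these data is consistent on $\mathcal C$.*

*Proof.* By dominated convergence, a consistent estimator would satisfy $\hat W_{n_m}/A_m(\theta_m)\to1$ in probability on $\Omega$. Evaluate it at $X_m$, and guess $\theta_m$ by choosing the nearer of $A_m(0)$ and $A_m(1)$. The guess is correct with probability at least $\mathbb P[\Omega]-o(1)$. It is also independent of $\theta_m$, a contradiction. □

The second lemma conceals a change among the rarest species by a relative change among the others.

**Lemma 9** *Let $\alpha\in(0,1)$, $n\geq3$, $b:=\log n$, $0<a\leq b/2$ and $\omega:=\sqrt{a\log n}$. For every bounded measurable $f$ supported in $(0,a]$ there is a function $g$ supported in $(a,b]$ such that*

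$$
\|g\|_\infty\leq C\omega^{2-2\alpha}e^{C\omega}\|f\|_\infty,\tag{19}
$$

*where $C$ depends only on $\alpha$, and*

$$
\int(f+g)\,y^{-\alpha}\,\mathrm dy=0,\qquad
n^\alpha\sum_{j\geq1}\Big|\int\pi_j(y)(f+g)\,y^{-1-\alpha}\,\mathrm dy\Big|\leq\frac{\|f+g\|_\infty}n.\tag{20}
$$

*Proof.* Let $d:=\lceil20b\rceil$, and let $T_d$ be the Chebyshev polynomial of degree $d$. With $u:=(y-a)/(b-a)$, define the Fejér polynomial

$$
Q(y):=\frac{1-T_d(1-2u)}{2d^2u}.
$$

It satisfies $Q\geq1$ on $[0,a]$, and $0\leq Q\leq\min\{1,1/(d^2u)\}$ on $[a,b]$. On the latter interval $yQ(y)\leq a+b/d^2$, so that

$$
Q(y)\leq Q(y)^\alpha\leq(a+b/d^2)^\alpha y^{-\alpha}.
$$

Let $P$ be a polynomial of degree at most $d$, and put $M:=\sup_{[a,b]}|PQ|$. We use two classical inequalities (Borwein and Erdélyi (1995), Chapter 5). Markov's inequality gives $|(PQ)'|\leq8d^2M/(b-a)$ on $[a,b]$, whence $M\leq64d^2b^{-1}\int_a^b|PQ|$. Chebyshev's inequality gives $\sup_{[0,a]}|PQ|\leq T_{2d}(1+4a/b)M\leq e^{6d\sqrt{a/b}}M$. Since $d^2a/b\asymp\omega^2$, these bounds combine to

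$$
\Big|\int_0^aPf\,y^{-\alpha}\,\mathrm dy\Big|\leq\frac{a^{1-\alpha}}{1-\alpha}\|f\|_\infty\sup_{[0,a]}|PQ|
\leq C\omega^{2-2\alpha}e^{C\omega}\|f\|_\infty\int_a^b|P|\,y^{-\alpha}\,\mathrm dy.
$$

By the Hahn-Banach theorem, the functional $P\mapsto-\int_0^aPfy^{-\alpha}\mathrm dy$ extends to $L^1((a,b],y^{-\alpha}\mathrm dy)$ with the same norm. The extension is represented by a function $g$ satisfying (19).

By construction, the moments $\mathfrak m_l:=\int(f+g)y^{l-1-\alpha}\mathrm dy$ vanish for $1\leq l\leq d+1$. For larger $l$ they satisfy $|\mathfrak m_l|\leq\|f+g\|_\infty b^l$. Expanding $e^{-y}$, we bound the sum over $j$ in (20) by

$$
\sum_{l>d}\frac{2^l|\mathfrak m_l|}{l!}\leq\|f+g\|_\infty\,e^{2eb-d}\leq\|f+g\|_\infty\,n^{-14}.\qquad\square
$$

### A.6 Construction of a random population

Fix $\alpha\in(0,1)$, and choose $x_*\in(0,1)$ with $\int_0^{x_*}\alpha x^{-\alpha}\mathrm dx\leq1/8$. At stage $m$ of the construction we write $n=n_m$ and $y_0:=r/z$.

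In A.7 we shall specify a possibly empty interval $G_m$ and functions $f_m,g_m$ satisfying (20). All three are supported in an interval $[y_m^-,\log n]$ with $y_m^->0$. We call $I_m:=[y_m^-/n,(\log n)/n]$ the $m$-th window. The $n_m$ are chosen recursively, so large that $I_1\subset(0,x_*)$ and $\sup I_{m+1}\leq\frac12\inf I_m$. Put

$$
\psi(x):=\mathbb 1_{\{x<x_*\}}+\sum_{m\geq1}\big\{\theta_m(f_m+g_m)-\mathbb 1_{G_m}\big\}(n_mx).
$$

In every case we shall have $0\leq\psi\leq3$.

Given the bits, take a Poisson point process with intensity $\alpha x^{-1-\alpha}\psi(x)$, and let $\Sigma$ be the sum of its points. The first condition in (20) gives $\mathbb E[\Sigma]\leq1/8$. Hence $\Omega:=\{\Sigma\leq1/2\}$ has probability at least $3/4$. On $\Omega$, the population consists of these points and of one further species with proportion $1-\Sigma$. A unit Poisson process is almost surely $u+O(u^{2/3})$ at time $u\to\infty$. Therefore, almost surely,

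$$
\overline\nu(x)=F(x)+O(x^{-2\alpha/3}),\qquad F(x):=x^{-\alpha}\int_1^\infty\alpha v^{-1-\alpha}\psi(xv)\,\mathrm dv.\tag{21}
$$

*Condition ii) of Lemma 8.* The points outside $I_m$, together with their sample frequencies and $\theta_{-m}$, are independent of $\theta_m$. Given the bits, the frequency counts produced by the points in $I_m$ are independent Poisson variables. By (20), their means under the two values of $\theta_m$ differ by $O(1/n)$ in $\ell^1$. They can thus be coupled, with failure probability $O(1/n)$, to counts that always have the law corresponding to $\theta_m=0$.

It remains to treat the additional species. Let $\Sigma_m$ be the sum of the points in $I_m$. By (20), its conditional mean $\sigma_m$ does not depend on $\theta_m$, and $\sigma_m\leq C((\log n)/n)^{1-\alpha}$. Its variance is at most $\sigma_m(\log n)/n$. The total variation distance between Poisson laws with means $u$ and $u'$ is at most $|\sqrt u-\sqrt{u'}|$. On $\Omega$ we may therefore replace the mean $n(1-\Sigma)$ of the additional count by $n(1-\Sigma+\Sigma_m-\sigma_m)_+$, with failure probability at most

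$$
\sqrt{2n}\,\mathbb E|\Sigma_m-\sigma_m|\leq\sqrt{2\sigma_m\log n}\to0.
$$

The new mean depends only on the points outside $I_m$. These two replacements produce the required variable $X_m$.

*Condition i) of Lemma 8.* By (4), the mean of $W_n$ given the population is a deterministic multiple of $\sum_i\varphi_n(np_i)$. Here $\varphi_n(y)=e^{-y}-e^{-zy}$ if $W_n=U_{\lambda n}$, and $\varphi_n(y)=\pi_r(zy)$ otherwise. In both cases $0\leq\varphi_n\leq1$.

Let $\xi$ have density proportional to $\varphi_n(y_0v)v^{-1-\alpha}$ on $(0,\infty)$. In the first case this density is at most $C\min(1,v)v^{-1-\alpha}$. In the second case $r\xi$ has the Gamma law with shape $r-\alpha$, and by (13) the density of $\xi$ is at most

$$
Cr\,(ve^{1-v})^r\,v^{-1-\alpha}.\tag{22}
$$

In both cases the laws of $\log\xi$ form a tight family.

Let $H_m(\vartheta)$ be the mean of $\psi(y_0\xi/n)$ over $\xi$, when $\theta_m=\vartheta$. Given the bits, the sum of $\varphi_n(nx)$ over the Poisson points has mean

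$$
H_m(\theta_m)\,\alpha n^\alpha\int_0^\infty\varphi_n(y)y^{-1-\alpha}\,\mathrm dy\geq c\,n^\alpha r^{-2}H_m(\theta_m).
$$

Its variance is at most its mean, and the additional species contributes at most one. By (3), Chebyshev's inequality and Lemma 7 iv), condition i) holds if the population lies in $\mathcal R\cup\mathcal B$ and, for large $m$,

$$
H_m(1)\geq2H_m(0),\qquad H_m(0)\geq e^{-Cr}.\tag{23}
$$

In each case below it therefore remains to check (23) and to identify the class of the population.

### A.7 Proof of Theorem 2 and of necessity in Proposition 3 and Theorems 4 and 5

*Theorem 5.* Pass to a subsequence along which $y_0\log n\to0$. Take

$$
G_m=\emptyset,\qquad f_m(y)=2\Big(1-\frac{|\log(y/y_0)|}m\Big)_+,
$$

and let $g_m$ be given by Lemma 9 with $a=e^my_0$. For fixed $m$ we have $\omega\to0$. So we can choose $n_m$ such that $\|g_m\|_\infty\leq1/m$.

Tightness of $\log\xi$ gives $H_m(0)\to1$ and $H_m(1)\to3$, uniformly in the other bits. This proves (23).

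As a function of $\log y$, $f_m$ has Lipschitz constant $2/m$. Thus $\psi$ is bounded away from zero near the origin, and $\psi(vx)/\psi(x)\to1$ locally uniformly in $v$ as $x\downarrow0$. It follows that

$$
F(x)\sim x^{-\alpha}\psi(x),\qquad F(x)-F(xe^{h(x)})\sim\alpha h(x)F(x).
$$

By (21) the population belongs to $\mathcal L_\alpha$, and Lemma 8 applies.

*Proposition 3 i).* Pass to a subsequence along which $y_0\to0$, and keep the same $G_m$ and $f_m$. The functions $y,\ 1-e^{-y},\ \pi_1(y),\ldots,\pi_{j_0}(y)$ are linearly independent on $[1,2]$, and each is at most $y$ on $(0,\infty)$. Hence there is a function $g_m$ supported in $[1,2]$ such that $f_m+g_m$ is orthogonal to all of them with respect to $y^{-1-\alpha}\mathrm dy$, and

$$
\|g_m\|_\infty\leq C(e^my_0)^{1-\alpha}.
$$

Choose $n_m$ so that $e^my_0<1$ and $\|g_m\|_\infty\leq1/m$.

The first condition in (20) holds. The second is not needed, because the contribution of $I_m$ to $(K_n,M_{n,1},\ldots,M_{n,j_0})$ now has exactly the same law under both values of $\theta_m$. The rest of the argument is unchanged.

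*Theorem 2.* Pass to a subsequence along which $zr/\log n\to\infty$, and $r$ is either bounded or tends to infinity. If $r$ is bounded, then $y_0\log n\to0$, and the construction for Theorem 5 applies.

Suppose that $r\to\infty$. Take $G_m=(e^{-1/m}y_0,e^{1/m}y_0)$, and put

$$
q:=\mathbb P[y_0\xi\notin G_m],\qquad f_m:=8q\,\mathbb 1_{G_m}.\tag{24}
$$

Let $g_m$ be given by Lemma 9 with $a=\sup G_m$, which is $o(\log n)$ by (3). For fixed $m$, (22) gives $q\leq e^{-c_mr}$ for large $r$, whereas

$$
\omega\leq r\sqrt{\frac{e\log n}{zr}}=o(r).
$$

By (19) we can choose $n_m$ such that $q\leq1/8$ and $\|g_m\|_\infty\leq1/m$. Then $0\leq\psi\leq2$, and so

$$
H_m(0)\leq2q,\qquad H_m(1)\geq8q(1-q)\geq4q.\tag{25}
$$

Also $H_m(0)\geq\mathbb P[3\leq\xi\leq6]\geq e^{-Cr}$ for large $m$, so (23) holds.

The logarithmic lengths of the gaps $G_m$ tend to zero. Hence $\psi(x\,\cdot)\to1$ in measure on compact subsets of $(0,\infty)$ as $x\downarrow0$. By (21), $\overline\nu(x)\sim x^{-\alpha}$. Lemma 8 now gives both parts of the theorem.

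*Theorem 4.* Pass to a subsequence along which $zr\geq c_0\log n$ for some $c_0>0$. Use (24) with $G_m=(e^{-R}y_0,Ry_0)$, where $R$ is a large constant, and obtain $g_m$ from Lemma 9 with $a=Ry_0$. By (22), for large $R$ and all $r\geq1$,

$$
q\leq Cr\big\{e^{r-(1-\alpha)Rr}+(Re^{1-R})^r\big\}\leq e^{-(1-\alpha)Rr/2}.
$$

On the other hand $\omega\leq r\sqrt{R/c_0}$. By (19), one value of $R$ gives $q\leq1/8$ and $\|g_m\|_\infty\leq1/2$ for all $m$.

Then (25) holds, and $H_m(0)\geq\mathbb P[R\leq\xi\leq2R]\geq e^{-Cr}$ for large $m$. This proves (23). We have $\psi\leq2$, and $\psi\geq1/2$ on $(0,x_*)$ outside the rescaled gaps. These gaps have bounded logarithmic length and are separated by a factor of at least two. Hence $F(x)\asymp x^{-\alpha}$, the population belongs to $\mathcal B$, and Lemma 8 applies. □

### A.8 Proof of necessity in Theorem 6

Part iii) follows from Theorem 2 ii). For i) and ii), suppose that $\log\lambda/\log n$ is unbounded. Choose increasing $n_m\geq3$ with $\log\lambda_{n_m}\geq4^m\log n_m$, and define

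$$
\Psi(u):=2u+\sum_{m\geq1}\frac{\theta_m2^{-m}}{\log n_m}\,(u-2\log n_m)_+.
$$

Let $p_i:=e^{-\Psi(\log i)}$ for $i\geq2$, and $p_1:=1-\sum_{i\geq2}p_i>0$. Here $\Omega$ is the whole probability space.

The slope of $\Psi$ lies in $[2,3]$ and increases to a limit, which we call $1/\alpha$. Furthermore $u/\alpha-\Psi(u)\to\sum_m2^{1-m}\theta_m$. Since

$$
\overline\nu(x)=\exp\{\Psi^{-1}(\log(1/x))\}+O(1),
$$

the population belongs to $\mathcal Z\cap\mathcal L$ for every value of the bits.

Changing $\theta_m$ affects only $p_1$ and the $p_i$ with $i>n_m^2$. It moves $p$ by at most $2n_m^{-2}$ in $\ell^1$, and hence moves the law of the sample at time $n_m$ by at most $2/n_m$ in total variation. This gives condition ii) of Lemma 8.

Put $n=n_m$ and $s:=\log(zn/r)$, so that $s\geq4^m\log n$ for large $m$. Let $u_\vartheta:=\Psi^{-1}(s)$, computed with $\theta_m=\vartheta$. By Lemma 7 and (12), $W_n$ is asymptotic in probability to

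$$
A_m(\theta_m):=a_n\,c_n(\alpha)\,e^{u_{\theta_m}}.
$$

For $U_{\lambda n,r}$ and $V_{\lambda n,r-1}$, the factor $a_n$ equals $(\lambda/z)^r/r$ and $1/(zn)$ respectively, and $c_n(\alpha)=r\gamma_r(\alpha)\Gamma(1-\alpha)$. For $U_{\lambda n}$ we have $a_n=1$ and $c_n(\alpha)=\Gamma(1-\alpha)$. In all cases $c_n(\alpha)$ lies between two positive absolute constants, because $\alpha\in[1/3,1/2]$.

Finally, $u_1\geq s/3$ and the slope of $\Psi$ is at most $3$. Therefore

$$
3(u_0-u_1)\geq\frac{2^{-m}}{\log n}(u_1-2\log n)\geq2^{-m}\Big(\frac{4^m}3-2\Big)\to\infty.
$$

Thus $A_m(0)/A_m(1)\to\infty$ uniformly in the other bits, and Lemma 8 completes the proof. □
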